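# The Exact Price of Anarchy of Stackelberg Fleet Allocation in Mixed-Autonomy Traffic Networks with Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who operates a fleet of autonomous cars can decide which trips the fleet serves as well as which routes it takes. Kolarich and Mehr bounded the price of anarchy of one such Stackelberg strategy, SCALE, for affine latencies. They asked whether their bound is tight and how it extends to nonlinear latencies. We consider a planner who may distribute a fraction $\alpha$ of the total demand freely among origin/destination (O/D) pairs, and we let the autonomy fractions of the optimum differ between pairs. For polynomial latencies with nonnegative coefficients, we determine the best worst-case price of anarchy of any strategy, for every fleet size, degree of asymmetry $\mu$ and polynomial degree. The lower bound is a street grid with two O/D pairs. The matching strategy is obtained from a convex program. We also find the exact price of anarchy of SCALE in this setting. For affine latencies, SCALE is worst-case optimal if and only if $\alpha\mu\ge(1-\mu)\sqrt{1-\alpha}$. For fixed $\alpha,\mu<1$, its price of anarchy is exponential in the degree, while the optimal guarantee is sublinear.

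## I. Introduction

Autonomous cars can relieve congestion in two ways. They can platoon, which increases road capacity, and they can follow the instructions of a planner. Platooning alone may not be enough. Under selfish routing, the added capacity can increase total delay [1], and the price of anarchy can far exceed its value for a single class of vehicles [2], [3]. It is therefore important to know how much a planner can achieve when human drivers remain selfish.

Central control of part of the flow is known as Stackelberg routing [4], [5]. For a single class of vehicles, guarantees on general networks were proved in [6]–[8]. Bonifaci, Harks and Schäfer [7] also showed that no bounded guarantee exists if the latency functions are unrestricted. In mixed autonomy, altruistic routing was studied on parallel roads in [9], and equilibria with altruistic autonomous agents were studied in [10].

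The work closest to ours is that of Kolarich and Mehr [11]. They extended the SCALE strategy to mixed-autonomy networks with arbitrary geometry and affine latencies. Their bound depends on the network autonomy fraction $\alpha$ and on the minimum degree of asymmetry $\mu$, and it is infinite when both are small. They gave no lower bound, and they listed tightness and nonlinear latencies as open directions.

In this paper, we determine how far their guarantee can be improved. As in the formal model of [11, Sec. II], each O/D pair has its own autonomy fraction, and a Stackelberg strategy is constrained only by the total size of the fleet. The planner thus faces a tradeoff. An autonomous car can serve a trip on which it platoons, or it can replace a human who would otherwise delay a platoon. A lower bound must defeat every resolution of this tradeoff and every choice of routes. For polynomial latencies of degree at most $d$ with nonnegative coefficients, we prove the following.

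1. We give a formula for the best worst-case price of anarchy for all $\alpha$, $\mu$ and $d$ (Theorem 1). For affine latencies and $\mu<1$ it has three regimes (Corollary 1). For small fleets the guarantee does not depend on $\alpha$. For intermediate fleets it is attained by reallocating part of the fleet. For large fleets it equals the bound of [11], which therefore no strategy can improve.
2. We find the exact worst-case price of anarchy of SCALE (Theorem 2). It is always finite, and no strategy that serves the same fraction of every O/D pair has a better guarantee.
3. For fixed $\alpha,\mu<1$, the optimal guarantee is asymptotic to $d/(\mu\ln d)$, whereas that of SCALE is exponential in $d$ (Corollary 2).

Our lower bounds on the price of anarchy use an optimum whose autonomy fractions differ between the two O/D pairs. The introduction of [11] describes the special case in which all the fractions equal $\alpha$. For $\mu<1$ we prove that this case has a strictly better guarantee (Proposition 5), but we do not determine its value.

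Section II describes the routing game, and Section III recalls the results that we use and compare with. Section IV contains the strategy, the lower bound and their consequences. Section V concludes.

## II. Mixed-Autonomy Routing Games

A network is a finite directed graph with link set $\mathcal L$ and a set $\mathcal W$ of O/D pairs. Pair $w$ has demand $r_w>0$, a nonempty set of paths $\mathcal P_w$ and an autonomy fraction $\alpha_w\in[0,1]$. The *network autonomy fraction* is
$$\alpha=\frac{\sum_w\alpha_wr_w}{\sum_wr_w}.$$
We assume $\alpha\in(0,1)$ and write $\beta=1-\alpha$ throughout.

When link $l$ carries autonomous flow $f^a$ and human-driven flow $f^h$, its latency is
$$e_l(f^a,f^h)=\sum_{j=0}^d b_{lj}\,(\mu_lf^a+f^h)^j,\qquad b_{lj}\ge0. \tag{1}$$
Here $\mu_l$ is the *degree of asymmetry* of the link, and $\mu_lf^a+f^h$ is its *load*. For $\mu\in(0,1]$ and an integer $d\ge1$, an *$(\alpha,\mu,d)$-instance* is a game of this form with $\mu_l\in[\mu,1]$ on every link. The affine model of [11] is the case $d=1$ with positive slopes.

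A *routing* is a pair $(z,y)$ of nonnegative autonomous and human-driven path flows with $\sum_{p\in\mathcal P_w}(z_p+y_p)=r_w$ for all $w$. We write $z_l,y_l$ for the resulting link flows. The social cost is
$$C(z,y)=\sum_{l\in\mathcal L}(z_l+y_l)\,e_l(z_l,y_l).$$
The *fleet share* of a routing is $\sum_pz_p/\sum_wr_w$. The routing is *feasible* if $\sum_{p\in\mathcal P_w}z_p=\alpha_wr_w$ for all $w$. We denote the minimum cost of a feasible routing by $C^*$ and assume $C^*>0$.

**Definition 1.** A *Stackelberg strategy* is a nonnegative autonomous path flow $s$ with
$$\sum_ps_p=\alpha\sum_wr_w,\qquad \sum_{p\in\mathcal P_w}s_p\le r_w\quad\text{for all }w.$$
Humans make the remaining trips. A human-driven flow $t$ is an *induced Nash flow* if $(s,t)$ is a routing and every path with $t_p>0$ has minimum latency among the paths of its O/D pair.

A strategy is *weak* if it serves exactly $\alpha r_w$ of every pair [5]. It is *opt-restricted* if on every link it is at most the total flow of a fixed optimal routing [12]. The price of anarchy of an outcome $(s,t)$ is
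$$\mathrm{PoA}=C(s,t)/C^*.$$

## III. Prior Work

Once $s$ is fixed, the humans play an ordinary nonatomic routing game with continuous nondecreasing latencies. The following standard fact is the only earlier result on routing games that our proofs use.

**Proposition 1** ([5], [13])**.** Every Stackelberg strategy $s$ has an induced Nash flow. If $t$ is such a flow and $(s,t')$ is any routing, then
$$\sum_l(t'_l-t_l)\,e_l(s_l,t_l)\ge0.$$

The mixed-autonomy SCALE strategy of [11] is $s=\alpha(z+y)$, where $(z,y)$ is an optimal routing. For $d=1$, the bound in [11, Thm. 1] has four branches. Two of them, denoted there by $\mathrm{PoA}_{\omega_1}(\lambda^*)$ and $\mathrm{PoA}_{\omega_1}(\lambda^+)$, simplify to
$$\alpha+\frac\beta\mu\qquad\text{and}\qquad B(\alpha,\mu):=\frac{\mu(1+\sqrt\beta)^2}{\mu(1+\sqrt\beta)^2-\beta}. \tag{2}$$
The second applies when $\mu\ge(1-\mu)\sqrt\beta$. The remaining two branches concern small $\alpha$ and $\mu$, and one of them is infinite. At $\mu=1$, the expression $B$ is the single-class bound for SCALE in [7].

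These bounds come from the $\lambda$-approach [7], [14], which adds a multiple of the inequality in Proposition 1 to the cost and then estimates each link separately. Our upper bound follows the same plan. Unlike [11], it treats the two classes in the optimum separately, and it applies to the following family of strategies.

**Definition 2.** For $\kappa\in[0,1]$, the *$\kappa$-blend* of a routing $(z,y)$ is
$$s=(1-\kappa)z+\kappa\alpha(z+y).$$

If $(z,y)$ has fleet share $\alpha$, every blend is a Stackelberg strategy with $s\le z+y$. The $1$-blend is a weak strategy whatever the fleet share. The $1$-blend of an optimum is SCALE.

Our lower bound builds on an effect seen in the two-road example with one-sided asymmetry of Lazar, Coogan and Pedarsani [3]. There, humans leave a road of constant latency and delay a platoon, at no gain to themselves. That example concerns selfish routing. The grid below preserves the effect against a planner who can both reroute and reallocate the fleet.

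We proceed in three steps:

1. Bound the cost of a blend using a line that lies above one concave function.
2. Choose the blend so that this line is a tangent.
3. Build a network that realizes the point of tangency against every strategy.

## IV. Mixed-Autonomy Stackelberg Fleet Allocation

For $x\ge0$, define
$$\psi(x)=1-\Big(\frac{\mu}{\mu+x}\Big)^d,\qquad D_0(x)=1+x,\qquad D_1(x)=\mu+\frac x\beta .$$
The function $\psi$ is increasing and concave. On a link with asymmetry $\mu$ and a monomial latency of degree $d$, it is the fraction of its delay that one unit of autonomous flow saves when $x$ units of human-driven flow leave. Set
$$\omega^*=\max_{x\ge0}\frac{\psi(x)}{\max\{D_0(x),D_1(x)\}},\qquad \rho^*=\frac1{1-\omega^*}, \tag{3}$$
$$\omega^S=\max_{x\ge0}\frac{\psi(x)}{\max\{1,D_1(x)\}},\qquad \rho^S=\frac1{1-\omega^S}. \tag{4}$$
Both ratios are continuous, lie in $(0,1)$ for $x>0$, and vanish at $0$ and at infinity. Hence the maxima are attained at positive points, and $0<\omega^*\le\omega^S<1$.

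The social cost is in general not convex. We will compare our strategies with the convex function
$$\hat C(z,y)=\sum_l\sum_{j=0}^db_{lj}\big(\mu_l^{j/(j+1)}z_l+y_l\big)^{j+1}.$$
Hölder's inequality gives $(m^{j/(j+1)}z+y)^{j+1}\le(z+y)(mz+y)^j$ for $m>0$ and $z,y\ge0$. Therefore $\hat C\le C$.

We begin with an inequality that does not use equilibrium.

**Proposition 2.** Let $\theta,\sigma\in[0,1]$, $\eta\ge0$ and $A,H\le1$. Suppose that for all $g\ge1$,
$$A-\eta\mu(g-\theta)\le g^{-d}, \tag{5}$$
$$H-\eta(g-\sigma)\le g^{-d}. \tag{6}$$
Let $(z,y)$ be a routing of an $(\alpha,\mu,d)$-instance, and let $s=\theta z+\sigma y$. Then every nonnegative flow $t$ satisfies
$$\sum_l(Az_l+Hy_l-\eta t_l)\,e_l(s_l,t_l)\le\hat C(z,y).$$

*Proof.* Fix a link and an exponent $j\in\{0,\dots,d\}$. Drop the link index, write $m=\mu_l$, and put
$$N=Az+Hy-\eta t,\quad v=ms+t,\quad u=m^{j/(j+1)}z+y,\quad u_a=m^{1/(j+1)}u .$$
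Since $u^{j+1}=zu_a^j+yu^j$, it suffices to prove
$$Nv^j\le zu_a^j+yu^j. \tag{7}$$
We have $N\le z+y$ and $u_a\le u$. This gives (7) when $u=0$ or $v\le u_a$.

Otherwise, let $g_a=v/u_a>1$ and $g_h=v/u=m^{1/(j+1)}g_a\ge m$. The definition of $u$ gives $mzg_a+yg_h=v$. Hence
$$t=v-ms=mz(g_a-\theta)+y(g_h-m\sigma),$$
and so
$$N=z\,[A-\eta m(g_a-\theta)]+y\,[H-\eta(g_h-m\sigma)].$$
By (5) and $m\ge\mu$, the first bracket is at most $g_a^{-d}\le g_a^{-j}$. For the second bracket there are two cases.

**Case 1.** If $g_h\ge1$, then (6) and $m\le1$ bound it by $g_h^{-d}\le g_h^{-j}$.

**Case 2.** If $g_h<1$, then $g_h\ge m\ge m\sigma$ bounds it by $H\le1\le g_h^{-j}$.

Thus $N\le zg_a^{-j}+yg_h^{-j}$. Multiplying by $v^j$ gives (7). ∎

Combining this inequality with the equilibrium condition gives both of our upper bounds.

**Proposition 3.** There is a $\kappa^*\in[0,1]$, depending only on $\alpha,\mu,d$, such that the following hold for every routing $(z,y)$ of an $(\alpha,\mu,d)$-instance.

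a) If $(z,y)$ has fleet share $\alpha$ and $s$ is its $\kappa^*$-blend, then $C(s,t)\le\rho^*\hat C(z,y)$ for every induced Nash flow $t$.

b) If $s$ is the $1$-blend of $(z,y)$, then $C(s,t)\le\rho^S\hat C(z,y)$ for every induced Nash flow $t$.

*Proof.* The $\kappa$-blend is $s=\theta z+\sigma y$ with $\theta=1-\kappa\beta$ and $\sigma=\kappa\alpha$, so $\sigma\le\alpha\le\theta$. Suppose that $\omega\in(0,1)$ and $\eta\in[0,\omega/(1-\sigma)]$ satisfy
$$\psi(x)\le\omega+\eta\,[x-\kappa\beta(1-\mu)]\qquad\text{for all }x\ge0. \tag{8}$$
We claim that $(1-\omega)C(s,t)\le\hat C(z,y)$. Put
$$A=1-\omega+\eta(1-\theta),\qquad H=1-\omega+\eta(1-\sigma). \tag{9}$$
Then $A\le H\le1$. Substituting $x=\mu(g-1)$ in (8) gives exactly (5). The left side of (6) equals the left side of (5) minus $\eta(1-\mu)(g-\theta)$, so (6) holds as well.

Apply Proposition 1 with $t'=z+y-s$, and write $e_l=e_l(s_l,t_l)$. We obtain
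$$\begin{aligned}(1-\omega)C(s,t)&\le\sum_l\big[(1-\omega)(s_l+t_l)+(1-\omega+\eta)(z_l+y_l-s_l-t_l)\big]e_l\\&=\sum_l(Az_l+Hy_l-\eta t_l)\,e_l .\end{aligned}$$
Proposition 2 now proves the claim. It remains to arrange (8).

For a), let $x^*>0$ be a maximizer in (3). The convex function $\omega^*\max\{D_0,D_1\}-\psi$ is nonnegative and vanishes at $x^*$, so zero is a subgradient there. The tangent to $\psi$ at $x^*$ is therefore $\omega^*$ times a convex combination of those $D_i$ that attain the maximum at $x^*$. By concavity, this tangent lies above $\psi$. With $\omega=\omega^*$ and $\eta=\omega^*/(1-\kappa\alpha)$, the right side of (8) is
$$\omega^*\,\frac{(1-\kappa)D_0(x)+\kappa\beta D_1(x)}{1-\kappa\alpha}. \tag{10}$$
As $\kappa$ ranges over $[0,1]$, the fraction ranges over all convex combinations of $D_0$ and $D_1$. Let $\kappa^*$ be the value that gives the tangent.

For b), the same argument applied to (4) gives a $\zeta\in[0,1]$ with $\psi\le\omega^S(1-\zeta+\zeta D_1)$. This is (8) with $\kappa=1$, $\omega=\omega^S$ and $\eta=\zeta\omega^S/\beta$. ∎

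We now construct the network for the lower bounds.

**Definition 3.** Let $L=k/n$ with $k,n$ positive integers, let $r\in(0,1)$, and let $x>0$. The game $G(L,r,x)$ has a *grid link* $l_{ij}$, with its own two endpoints, for each row $i\le k$ and column $j\le n$. Every grid link has latency
$$\frac1n\left(\frac{k\,(\mu f^a+f^h)}{r(\mu+x)}\right)^d. \tag{11}$$
There are four further nodes $\mathsf W,\mathsf E,\mathsf N,\mathsf S$. Links of zero latency lead

- from the head of $l_{ij}$ to the tails of $l_{i,j+1}$ and $l_{i+1,j}$, where these exist;
- from $\mathsf W$ to the tail of each $l_{i1}$, and from the head of each $l_{in}$ to $\mathsf E$;
- from $\mathsf N$ to the tail of each $l_{1j}$, and from the head of each $l_{kj}$ to $\mathsf S$.

A *bypass* of constant latency $L$ leads from $\mathsf N$ to $\mathsf S$. All links have $\mu_l=\mu$. Pair 1 is $(\mathsf W,\mathsf E)$ with demand $r$, and pair 2 is $(\mathsf N,\mathsf S)$ with demand $1-r$.

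This is a grid of one-way streets that is congested at its crossings, and cars may turn at every crossing. Every path of pair 1 contains at least $n$ grid links. Every path of pair 2 other than the bypass contains at least $k$.

The *reference routing* serves pair 1 entirely by autonomous cars, spread evenly over the rows, and sends pair 2 over the bypass. Whatever the composition of pair 2, its cost is
$$r(1-\psi(x))+L(1-r)=r\,(D-\psi(x)),\qquad\text{where } D:=1+\frac{L(1-r)}r. \tag{12}$$

**Proposition 4.** In $G(L,r,x)$, suppose a Stackelberg strategy $s$ serves amounts $a_1$ and $a_2$ of the two pairs, where
$$r-(1-\mu)a_1+L(1-r-a_2)\ge r(\mu+x). \tag{13}$$
Then, whatever paths $s$ uses, every induced Nash flow $t$ satisfies $C(s,t)\ge rD$.

*Proof.* All sums in this proof range over the $kn$ grid links. Let $v_l=\mu s_l+t_l$ be their loads, $e_l$ their latencies, and $\bar e$ the mean of the $e_l$. The average latency of a row is $n\bar e$, and that of a column is $k\bar e$.

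We first show that $\bar e\ge1/n$. Suppose not. Then some column is faster than the bypass, so no human takes the bypass. Counting grid links along paths and using (13),
$$\sum_lv_l\ge n\,[r-(1-\mu)a_1]+k\,(1-r-a_2)\ge nr(\mu+x).$$
The mean load is thus at least $r(\mu+x)/k$. Jensen's inequality applied to (11) gives $\bar e\ge1/n$, a contradiction.

Next, a path used by humans of pair 1 is no slower than the average row, and it contains at least $n$ grid links. The sum of $e_l-\bar e$ over its grid links is therefore nonpositive. Comparison with the average column gives the same conclusion for every path through the grid used by humans of pair 2. Summing over the human-driven flow,
$$\sum_lt_l(e_l-\bar e)\le0. \tag{14}$$
All grid links have the same increasing latency function, so
$$\sum_lv_l(e_l-\bar e)=\frac1{2kn}\sum_{l,l'}(v_l-v_{l'})(e_l-e_{l'})\ge0. \tag{15}$$
Since $\mu(s_l+t_l)=v_l-(1-\mu)t_l$, inequalities (14) and (15) imply
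$$\sum_l(s_l+t_l)e_l\ge\bar e\sum_l(s_l+t_l)\ge\frac1n\sum_l(s_l+t_l).$$
Let $f$ be the total flow on the bypass. Then $\sum_l(s_l+t_l)\ge nr+k(1-r-f)$. Adding the cost of the bypass,
$$C(s,t)\ge r+L(1-r-f)+Lf=rD.\qquad∎$$

Condition (13) displays the planner's tradeoff. A unit of the fleet lowers its left side by $1-\mu$ if it serves pair 1, and by $L$ if it serves pair 2. We now choose the shape of the grid so that neither use helps.

**Theorem 1.** Let $\alpha\in(0,1)$, $\mu\in(0,1]$ and $d\ge1$, and let $\rho^*$ be given by (3).

a) In every $(\alpha,\mu,d)$-instance, the $\kappa^*$-blend of an optimal routing is an opt-restricted strategy with $\mathrm{PoA}\le\rho^*$ for every induced Nash flow. The same bound holds for the $\kappa^*$-blend of a feasible routing that minimizes the convex function $\hat C$.

b) For every $\varepsilon>0$, there is an $(\alpha,\mu,d)$-instance with two O/D pairs in which every Stackelberg strategy and every induced Nash flow satisfy $\mathrm{PoA}\ge\rho^*-\varepsilon$.

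*Proof.* Both routings in a) have fleet share $\alpha$ and satisfy $\hat C\le C^*$. Hence a) follows from Proposition 3a).

For b), fix $x>0$ and a rational $L>0$. Put
$$r=\frac{\beta L}x,\qquad x_L=x-\max\{0,\,L-1+\mu\},$$
and assume that $r<1$ and $x_L>0$. Consider $G(L,r,x_L)$. Every Stackelberg strategy has $a_1+a_2=\alpha$ and $0\le a_1\le r$. The left side of (13) therefore equals
$$\mu r+\beta L-(L-1+\mu)(r-a_1),$$
which is at least $r(\mu+x_L)$. So Proposition 4 applies to every strategy, with $D=1+x/\beta-L$. By (12), every outcome costs at least
$$\left(1-\frac{\psi(x_L)}{1+x/\beta-L}\right)^{-1} \tag{16}$$
times as much as the reference routing.

Now let $x$ be a maximizer in (3). Let $L$ tend to $\min\{\alpha x/\beta,\,1-\mu\}$ through positive rationals not exceeding $\alpha x/\beta$. Then $r\le\alpha$, so we may set $\alpha_1=1$ and $\alpha_2=(\alpha-r)/(1-r)$. The network autonomy fraction is $\alpha$, and the reference routing is feasible. Moreover, $x_L\to x$ and
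$$1+x/\beta-L\ \longrightarrow\ \max\{1+x,\ \mu+x/\beta\}.$$
Hence (16) tends to $\rho^*$. ∎

The same network identifies the quantity that the analysis of SCALE measures. Let $C^{\mathrm{aut}}$ be the minimum cost of a routing in which all cars are autonomous.

**Theorem 2.** Let $\alpha\in(0,1)$, $\mu\in(0,1]$, $d\ge1$ and $\varepsilon>0$, and let $\rho^S$ be given by (4).

a) SCALE has $\mathrm{PoA}\le\rho^S$ in every $(\alpha,\mu,d)$-instance. In some such instance with two O/D pairs, every weak strategy, including SCALE, has $\mathrm{PoA}\ge\rho^S-\varepsilon$.

b) Every $(\alpha,\mu,d)$-instance has a strategy with $C(s,t)\le\rho^SC^{\mathrm{aut}}$. In some such instance with two O/D pairs, every Stackelberg strategy has $C(s,t)\ge(\rho^S-\varepsilon)C^{\mathrm{aut}}$.

Each statement holds for every induced Nash flow.

*Proof.* The upper bounds follow from Proposition 3b), applied to routings that attain $C^*$ and $C^{\mathrm{aut}}$.

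For the lower bounds, note that $\psi$ is increasing and that $D_1(x)\le1$ exactly when $x\le\beta(1-\mu)$. Hence $\omega^S$ is the supremum of $\psi/D_1$ over $x>\beta(1-\mu)$.

For a), take such an $x$ for which $L=\alpha(D_1(x)-1)/\beta$ is rational. These values of $x$ are dense. Use $G(L,\alpha,x)$ with $\alpha_1=1$ and $\alpha_2=0$. The reference routing is feasible, and $D=D_1(x)$. A weak strategy has $a_1=\alpha r$ and $a_2=\alpha(1-r)$, so the left side of (13) is $r(\alpha\mu+\beta D)=r(\mu+x)$. Proposition 4 and (12) give $\mathrm{PoA}\ge(1-\psi(x)/D_1(x))^{-1}$.

For b), take any $x>\beta(1-\mu)$ and use the game from the proof of Theorem 1 with $\alpha_1=\alpha_2=\alpha$. Let $L\to1-\mu$ through positive rationals, so that eventually $r<1$ and $x_L>0$. The reference routing with all cars autonomous bounds $C^{\mathrm{aut}}$ from above, and (16) tends to $(1-\psi(x)/D_1(x))^{-1}$. ∎

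Proposition 3 of [11] estimates the optimum as if all of its cars were autonomous. By Theorem 2b), an analysis that makes this estimate cannot prove a bound below $\rho^S$ for any strategy.

*Remark (positive slopes).* The lower bounds persist if, as in [11], all slopes must be positive. Add $\delta(\mu f^a+f^h)$ to every latency and let $\delta\to0$. The cost of the reference routing converges. Any sequence of strategies and induced Nash flows has a convergent subsequence. Its limit is a strategy, weak if the terms are weak, together with an induced Nash flow of the original game, because these conditions are closed. Hence the limit inferior of the costs is at least $rD$.

*Remark (the benchmark).* One may prefer to let the optimum choose its allocation too, so that $C^*$ is the minimum cost over all routings with fleet share $\alpha$. The fractions $\alpha_w$ then play no role. Theorems 1 and 2 hold for this benchmark with the same proofs.

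For affine latencies, both values have closed forms.

**Corollary 1.** Let $d=1$, let $x_0=\beta(1-\mu)/\alpha$, and let $B$ be given by (2). Then
$$\rho^*=\begin{cases}1+\dfrac1{\mu+2\sqrt\mu}&\text{for } x_0\ge\sqrt\mu,\\[2mm]1+\dfrac{x_0}{\mu+\mu x_0+x_0^2}&\text{for }\mu\sqrt\beta<x_0<\sqrt\mu,\\[2mm]B(\alpha,\mu)&\text{for }x_0\le\mu\sqrt\beta.\end{cases}$$
In the three cases, $\kappa^*$ equals $0$, $\dfrac{\mu-x_0^2}{\mu(1-\beta\mu)}$ and $1$, respectively. Furthermore,
$$\rho^S=\begin{cases}\alpha+\beta/\mu&\text{for }\mu<(1-\mu)\sqrt\beta,\\ B(\alpha,\mu)&\text{otherwise,}\end{cases}$$
and $\rho^*=\rho^S$ if and only if $\alpha\mu\ge(1-\mu)\sqrt\beta$.

*Proof.* For $a,b>0$, the function $x/((a+x)(b+x))$ increases strictly up to $x=\sqrt{ab}$ and then decreases strictly. Its maximum is $(\sqrt a+\sqrt b)^{-2}$. Since $\psi(x)=x/(\mu+x)$, the ratio $\psi/D_0$ peaks at $\sqrt\mu$ with value $(1+\sqrt\mu)^{-2}$. The ratio $\psi/D_1$ peaks at $\mu\sqrt\beta<\sqrt\mu$ with value $\beta/(\mu(1+\sqrt\beta)^2)$.

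We have $D_0(x)\ge D_1(x)$ exactly when $x\le x_0$. The maximizer in (3) is therefore the median of $\mu\sqrt\beta$, $x_0$ and $\sqrt\mu$, which gives $\rho^*$. In the first and third cases the tangent is $\omega^*D_0$ and $\omega^*D_1$, respectively. In the second case, equating the logarithmic derivatives of $\psi$ and (10) at $x_0$ gives
$$1-\kappa^*\alpha=\frac{x_0(\mu+x_0)}{\mu(1+x_0)}.$$
The stated $\kappa^*$ follows because $\alpha(1+x_0)=1-\beta\mu$.

The unique maximizer in (4) is $x_S=\max\{\beta(1-\mu),\mu\sqrt\beta\}$, which gives $\rho^S$. If $x_0\le\mu\sqrt\beta$, both values equal $B$. Otherwise $\mu<1$ and $0<x_S<x_0$, so $D_0(x_S)>\max\{1,D_1(x_S)\}$. The ratio in (3) is then below $\omega^S$ at every point, and $\rho^*<\rho^S$. ∎

*Example.* Let $d=1$, $\mu=1/3$ and $\alpha=2/3$. Take a grid with two rows and three columns, grid latencies $\frac12f^a+\frac32f^h$, and a bypass of latency $2/3$. Let the demands be $2/3$ and $1/3$, with $\alpha_1=1$ and $\alpha_2=0$. This is $G(2/3,2/3,1/3)$. The reference routing costs $5/9$, and every Stackelberg outcome costs at least $8/9$. The ratio $8/5$ equals $\rho^*$. The $\frac34$-blend guarantees this ratio on every network, while SCALE guarantees only $5/3$.

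The gap between the two strategies is much larger for high degrees.

**Corollary 2.** Fix $\alpha\in(0,1)$ and $\mu\in(0,1)$. Then $\rho^S\ge(\alpha+\beta/\mu)^d$ for every $d$, whereas
$$\rho^*=(1+o(1))\,\frac{d}{\mu\ln d}\qquad\text{as }d\to\infty.$$

*Proof.* Taking $x=\beta(1-\mu)$ in (4) gives the first claim.

For the second, let $F=1-\psi/\max\{D_0,D_1\}$, so that $1/\rho^*=\min F$. Since $\mu<1$, we have $D_0\ge D_1$ near zero. At $x=\mu\ln d/d$ we have $1-\psi(x)=(1+o(1))/d$, and hence $F(x)=(1+o(1))\mu\ln d/d$.

Conversely, let $x_d=\mu(\ln d-2\ln\ln d)/d$. For $x\ge x_d$,
$$F(x)\ge\frac{x_d}{1+x_d}=(1+o(1))\frac{\mu\ln d}d .$$
For $x\le x_d$, we have $F(x)\ge1-\psi(x)\ge e^{-dx_d/\mu}=(\ln d)^2/d$, which is larger for large $d$. ∎

When $\mu<1$, the lower bound of Theorem 1 needs unequal autonomy fractions, and hence at least two O/D pairs.

**Proposition 5.** If $\mu<1$, there is a $\rho'<\rho^*$, depending only on $\alpha,\mu,d$, with the following property. Every $(\alpha,\mu,d)$-instance with $\alpha_w=\alpha$ for all $w$ has a weak strategy with $\mathrm{PoA}\le\rho'$ for every induced Nash flow.

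*Proof.* Take $\theta,\sigma,\eta,A,H$ from the proof of Proposition 3a), so that $\eta>0$. Inequality (6) is strict for $g>1$, because $\eta(1-\mu)(g-\theta)>0$. It is also strict at $g=1$, where its left side is $1-\omega^*$.

We perturb $\theta,\sigma,\eta$ while keeping $A$ and $H$ fixed. As long as the multiplier stays above $\eta/2$, the left sides of (5) and (6) are negative outside a fixed compact range of $g$. Strict inequalities therefore survive small perturbations.

First set $\theta'=\theta-\beta\delta$ and $\sigma'=\sigma+\alpha\delta$ for a small $\delta>0$. Then $\theta',\sigma'\in(0,1)$, inequality (5) becomes strict, and (6) remains strict. Next choose $\eta'<\eta$ so close to $\eta$ that both inequalities still hold and that
$$R:=1-\omega^*+\beta(\eta-\eta')$$
satisfies $R\theta'\le A$ and $R\sigma'\le H$. This is possible because $A,H\ge1-\omega^*$. By (9), $R=\alpha A+\beta H-\beta\eta'$.

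Let $(z,y)$ be optimal and let $s=\theta'z+\sigma'y$. This is a weak strategy because $\alpha\theta'+\beta\sigma'=\alpha$. For an induced Nash flow $t$, write $e_l=e_l(s_l,t_l)$ and
$$Z=\frac1\alpha\sum_lz_le_l,\qquad Y=\frac1\beta\sum_ly_le_l,\qquad T=\frac1\beta\sum_lt_le_l .$$
Since all $\alpha_w$ equal $\alpha$, both $\beta z/\alpha$ and $y$ serve the human demand. Proposition 1 thus gives $Z,Y\ge T$. We have $C(s,t)=\alpha\theta'Z+\beta\sigma'Y+\beta T$, and Proposition 2 gives $C^*\ge\alpha AZ+\beta HY-\beta\eta'T$. Consequently,
$$C^*-R\,C(s,t)\ge\alpha(A-R\theta')(Z-T)+\beta(H-R\sigma')(Y-T)\ge0 .$$
Take $\rho'=1/R<\rho^*$. ∎

We close by comparing the formula with its expected limits and with earlier results.

a) Since $\psi(x)\le dx/\mu$ and $D_1(x)\ge x/\beta$, we have $\omega^*\le\omega^S\le d\beta/\mu$. Both guarantees therefore tend to $1$ as $\alpha\to1$.

b) For $d=1$ and $\alpha\le(1-\mu)/(1-\mu+\sqrt\mu)$, the optimal guarantee is $1+1/(\mu+2\sqrt\mu)$. This is the ratio attained under selfish routing by the two-road example of [3]. It is finite for all $\mu>0$, and for $1/4<\mu<1$ it is below the selfish-routing bound $4\mu/(4\mu-1)$ of [2]. For $\mu=1/3$, the guarantee stays at about $1.672$ until the fleet serves about $53.6\%$ of the demand. SCALE becomes optimal at about $82.8\%$.

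c) For $d=1$ and $\mu=1$, both $\rho^*$ and $\rho^S$ equal $(1+\sqrt\beta)^2/(1+2\sqrt\beta)$, the single-class bound for SCALE in [7].

## V. Conclusion and Future Work

We determined the best worst-case price of anarchy for a planner who allocates and routes an autonomous fleet, when latencies are polynomials with nonnegative coefficients and autonomy fractions may differ between O/D pairs. A blend of the optimal autonomous flow with SCALE attains this value, and a grid with two O/D pairs shows that no strategy has a better guarantee. For affine latencies, the bound of Kolarich and Mehr is the best possible exactly when $\alpha\mu\ge(1-\mu)\sqrt{1-\alpha}$. When every O/D pair has the same autonomy fraction and $\mu<1$, the optimal guarantee is strictly smaller, and we have not determined it. It would also be interesting to treat the capacity model of [3] in which autonomous cars platoon only behind other autonomous cars, since the load is then no longer linear in the two flows.
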